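\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OO}{\mathrm{O}}

\begin{document}

\title{Asymptotic Distribution of Multilevel Channel Polarization for Arbitrary Channels over Finite Abelian Groups under Typical Large Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To each discrete memoryless channel whose input alphabet is a finite abelian group, we attach a single-letter distribution $\pi$ on a chain of subgroups. For all but a fraction $\OO(\ell^{-2})$ of the lower unitriangular $\ell\times\ell$ kernels, the asymptotic distribution of multilevel polarization is within $\OO(\ell^{-1/2})$ of $\pi$, simultaneously for all channels over the group. For these kernels we also give a formula with error $\OO(\ell^{-1}\log\ell)$, and we find the coefficient of $\ell^{-1/2}$. In addition, we characterize the groups and the mixing unitriangular kernels for which $\pi$ is exact on all erasure channels. The case $\ell=2$ of this characterization contains the theorem of Sakai, Iwata, and Fujisaki.
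\end{abstract}

\section{Introduction}

Ar{\i}kan's polar transform \cite{arikan} turns copies of a binary-input discrete memoryless channel (DMC) into almost noiseless and almost useless channels, in proportions fixed by the symmetric capacity.

If the transform is built from the addition of a finite abelian group $G$, there is one possible limiting channel for each subgroup of $G$ \cite{park,sahebi,nt}. The symmetric capacity then gives only one linear equation for their proportions. The vector of these proportions is called the \emph{asymptotic distribution}.

Sakai, Iwata, and Fujisaki \cite{sif1,sif2} computed it for erasure channels over $\Z/q\Z$ under $2\times2$ kernels, and they left general DMCs as an open problem. Their later paper \cite{sif3} concerns erasure sources over locally cyclic groups. Nasser \cite{nasser-levels} restricted the support of the asymptotic distribution for automorphic-symmetric channels. We know of no earlier formula that covers all DMCs over a group of composite order in the multilevel setting.

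This paper extends the result of \cite{sif1} to larger kernels, to all finite abelian groups, and to all DMCs. We define a distribution $\pi_W$ from the symmetric capacities of the quotient channels of $W$. We compare it with the asymptotic distribution $\mu_W^K$ under a lower unitriangular $\ell\times\ell$ kernel $K$ that is mixing (Section~\ref{sect:notations}).
\begin{itemize}
\item Theorem~\ref{th:exact} finds all pairs $(G,K)$ such that $\mu_V^K=\pi_V$ for every erasure channel $V$. The setting of \cite{sif1} is the case $\ell=2$.
\item Theorem~\ref{th:main} shows that almost every large kernel satisfies $\mu_W^K=\pi_W+\OO(\ell^{-1/2})$ for all DMCs $W$ at once. It also gives a formula, independent of the kernel, with error $\OO(\ell^{-1}\log\ell)$. The reason is that one step of such a kernel makes every DMC resemble an explicit family of erasure channels.
\item Theorem~\ref{th:second} gives the coefficient of $\ell^{-1/2}$ for these kernels. It is nonzero for some channel whenever $|G|$ is composite.
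\end{itemize}
In particular, if the $2\times2$ recursion is preceded by one typical kernel whose size grows arbitrarily slowly, the limiting proportions are exactly $\pi_W$ for every DMC (Corollary~\ref{cor:limit}). When $|G|$ is composite, no fixed mixing kernel has this property (Corollary~\ref{cor:nofixed}). We do not determine the asymptotic distribution of a general DMC under the $2\times2$ kernel alone.

Several tools come from earlier work. The chain that supports $\pi_W$ is a Harder--Narasimhan filtration (see \cite{hn}), a construction also known from polymatroid theory \cite{fujishige}. Larger kernels were studied in \cite{ksu}, and large random kernels over fields were used in \cite{fazeli,gry,wang} to approach the optimal scaling exponent. Sorting codewords by the subgroup they generate is standard for group codes \cite{como,sahebi-group}. We also use the spectrum comparison of Shulman and Feder \cite{shulman} and decoding by posterior sampling \cite{yassaee}.

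\section{Preliminaries}

\subsection{Channels, Kernels, and Polar Transforms}
\label{sect:notations}

Fix a finite abelian group $G\ne\{0\}$. Let $q$ be its exponent and $\Sub$ the set of its subgroups. Logarithms are to the base $2$, entropy is denoted by $\Ent$, and $\|\cdot\|$ is the sum of the absolute values of the entries. The point mass at $N\in\Sub$ is $\one_N$. Unless stated otherwise, constants in $\OO(\cdot)$ depend only on $G$.

A DMC $W:G\to\mathcal Y$ has a countable output alphabet. Its input $X$ is uniform, its output is $Y$, and $P(\cdot\mid y)$ is the posterior distribution of $X$. The symmetric capacities of $W$ and of its quotient by $H\in\Sub$ are $I(W)=I(X;Y)$ and $I(W[H])=I(X+H;Y)$. The \emph{profile} of $W$ is the function
\begin{align}
f_W(H):=\Ent(X\mid X+H,Y)=\log|H|-I(W)+I(W[H]),\qquad H\in\Sub .
\end{align}
For $H'\le H$ we have
\begin{align}
0\le f_W(H)-f_W(H')=\Ent(X+H'\mid X+H,Y)\le\log[H:H'] .
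\label{eq:slope}
\end{align}
Two channels are \emph{equivalent} if their random posteriors $P(\cdot\mid Y)$ have the same law. All constructions below respect this equivalence.

A \emph{kernel} is a lower triangular $\ell\times\ell$ matrix $K$ over $\Z/q\Z$ with ones on the diagonal, where $\ell\ge2$. It is \emph{mixing} if it differs from the identity matrix modulo each prime factor of $q$. Let $\bv U$ be uniform on $G^\ell$, and send $\bv X=\bv UK$ through $\ell$ independent copies of $W$ to obtain $\bv Y$. The $i$th synthetic channel is
\begin{align}
W^{(i)}:U_i\longmapsto(\bv Y,\bv U_{<i}),\qquad 1\le i\le\ell .
\end{align}
Iteration gives $W^{\bv s}$ for $\bv s\in\{1,\dots,\ell\}^n$. The mixing kernels of size two are $\left(\begin{smallmatrix}1&0\\ \gamma&1\end{smallmatrix}\right)$ with $\gamma$ a unit. These are the transforms of \cite{sif1}.

For $0<k<\ell$, split $K$ into blocks after its $k$th row and column. Then $\bv x=\bv uK$ implies
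\begin{align}
\bv u_{\le k}K_{11}=\bv x_{\le k}-\bv x_{>k}A_k,\qquad A_k:=K_{22}^{-1}K_{21}.
\label{eq:syndrome}
\end{align}

Since $K$ permutes $(G/H)^\ell$, the chain rule gives
\[
\sum_i\Ent(U_i+H\mid\bv U_{<i},\bv Y)\le\Ent(\bv X+H^\ell\mid\bv Y)=\ell\,\Ent(X+H\mid Y),
\]
with equality for $H=\{0\}$. Hence, as in the $2\times2$ case \cite{sahebi},
\begin{align}
\frac1\ell\sum_{i=1}^\ell f_{W^{(i)}}(H)\ge f_W(H),\quad\text{with equality for }H=G.
\label{eq:sub}
\end{align}

\subsection{Multilevel Polarization}

As in \cite{nasser-levels}, we call $W$ \emph{$\delta$-determined by} $N\in\Sub$ if both $I(W)$ and $I(W[N])$ differ from $\log[G:N]$ by less than $\delta$. Put
\begin{align}
\Delta_W(N):=f_W(G)-2f_W(N)+\log|N| .
\end{align}
This is the sum of the nonnegative numbers $\log[G:N]-I(W[N])$ and $I(W)-I(W[N])$. Therefore
\begin{align}
\Delta_W(N)<\delta\ \Longrightarrow\ W\text{ is $\delta$-determined by }N\ \Longrightarrow\ \Delta_W(N)<3\delta .
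\label{eq:determined}
\end{align}
The next lemma is known for $\ell=2$ \cite{sahebi,nt}. The Appendix proves it in the generality that we need.

\begin{lemma}
\label{lem:polar}
Let $K$ be mixing, let $s_1,s_2,\dots$ be independent and uniform on $\{1,\dots,\ell\}$, and put $W_n=W^{s_1\cdots s_n}$. There is a random subgroup $N_\infty$ such that $f_{W_n}(H)\to\log|H\cap N_\infty|$ almost surely for every $H\in\Sub$.
\end{lemma}

The \emph{asymptotic distribution} $\mu_W^K$ is the law of $N_\infty$. The limit of $\Delta_{W_n}(N)$ is $\log[N+N_\infty:N\cap N_\infty]$, which is $0$ if $N=N_\infty$ and at least $1$ otherwise. So \eqref{eq:determined} gives, for $0<\delta<1/3$,
\begin{align}
\mu_W^K(N)=\lim_{n\to\infty}\frac1{\ell^n}\Big|\Big\{\bv s\in\{1,\dots,\ell\}^n\ \Big|\ W^{\bv s}\text{ is $\delta$-determined by }N\Big\}\Big| .
\end{align}
Conditioning on $s_1$, and passing to the limit in \eqref{eq:sub}, we also obtain
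\begin{align}
\mu_W^K&=\frac1\ell\sum_{i=1}^\ell\mu_{W^{(i)}}^K, \label{eq:mean}\\
\E\log|H\cap N_\infty|&\ge f_W(H),\quad\text{with equality for }H=G, \label{eq:limit-profile}\\
1-\mu_W^K(N)&\le\Delta_W(N). \label{eq:stable}
\end{align}

\subsection{Erasure Channels}

\begin{definition}
Let $S$ be a random subgroup of $G$, independent of the input. The \emph{erasure channel} $V$ with erased subgroup $S$ outputs the coset $X+S$.
\end{definition}

Its profile is $f_V(H)=\E\log|H\cap S|$. The channels of \cite{sif1} have $G=\Z/q\Z$, with $S=d\Z/q\Z$ occurring with probability $\varepsilon_d$. For elementary abelian $G$, erasure channels are the combinations of linear channels of \cite{nt}.

Given the outputs and $\bv U_{<i}$, the symbol $U_i$ is uniform on a coset of
\begin{align}
S^{(i)}:=\{u_i\mid\bv u\in G^\ell,\ \bv u_{<i}=\bv0,\ \bv uK\in S_1\times\dots\times S_\ell\},
\label{eq:Si}
\end{align}
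where $S_1,\dots,S_\ell$ are the erased subgroups of the $\ell$ channel uses. Thus $V^{(i)}$ is equivalent to the erasure channel with erased subgroup $S^{(i)}$.

\section{Main Results}

We begin by constructing $\pi_W$. The profile is supermodular, because
\begin{align}
f_W(H+H')+f_W(H\cap H')-f_W(H)-f_W(H')=I(X+H;X+H'\mid X+H+H',Y)\ge0 .
\label{eq:super}
\end{align}
For real $t$, let $\Lat_W(t)$ be the set of subgroups that maximize
\begin{align}
F_t(H):=f_W(H)-t\log|H| .
\end{align}
We call $t$ a \emph{breakpoint} if the maximizer is not unique.

\begin{lemma}
\label{lem:chain}
Every DMC $W$ has the following properties.
\begin{itemize}
\item[(a)] The set $\Lat_W(t)$ is closed under sums and intersections, and \eqref{eq:super} vanishes for $H,H'\in\Lat_W(t)$.
\item[(b)] The breakpoints form a finite sequence $0\le t_1<\dots<t_m\le1$. There is a chain $G=N_0>\dots>N_m=\{0\}$ such that $N_{j-1}$ and $N_j$ are the largest and smallest members of $\Lat_W(t_j)$. For any other $t$, the maximizer is $N_j$, where $j$ is the number of breakpoints below $t$.
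\item[(c)] Let $N_W(t)$ be the smallest member of $\Lat_W(t)$, and let $\rho(t)=\min_j|t-t_j|$. Then $F_t(H)\le F_t(N_W(t))-\rho(t)$ for all $H\ne N_W(t)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:chain}]
Let $t\le t'$, $H\in\Lat_W(t)$, and $H'\in\Lat_W(t')$. From \eqref{eq:super} and $|H+H'|\,|H\cap H'|=|H|\,|H'|$ we get
\[
0\ge F_t(H+H')-F_t(H)+F_{t'}(H\cap H')-F_{t'}(H')\ge(t'-t)\log[H':H\cap H'] .
\]
For $t=t'$ this proves (a), and for $t<t'$ it shows that $H'\le H$.

By (a), a breakpoint has the form $(f_W(H)-f_W(H'))/\log[H:H']$ with $H'<H$. There are finitely many such numbers, and they lie in $[0,1]$ by \eqref{eq:slope}. Away from the breakpoints the maximizer is locally constant. It is $G$ for $t<0$ and $\{0\}$ for $t>1$, again by \eqref{eq:slope}. Continuity in $t$ and the nesting just proved give (b).

For (c), write $N=N_W(t)$ and $\rho=\rho(t)$. Since $N$ is a maximizer at both $t-\rho$ and $t+\rho$,
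\[
F_t(H+N)-F_t(N)\le-\rho\log[H+N:N],\qquad F_t(H\cap N)-F_t(N)\le-\rho\log[N:H\cap N].
\]
Adding these and using \eqref{eq:super} gives $F_t(H)-F_t(N)\le-\rho\log[H+N:H\cap N]\le-\rho$.
\end{IEEEproof}

\begin{definition}
The \emph{chain distribution} $\pi_W$ is the law of $N_W(t)$ for $t$ uniform on $[0,1]$. That is, $\pi_W(N_j)=t_{j+1}-t_j$, where $t_0=0$ and $t_{m+1}=1$.
\end{definition}

For $H<N_{j-1}$, the ratio $(f_W(N_{j-1})-f_W(H))/\log[N_{j-1}:H]$ is at least $t_j$, with equality exactly when $H\in\Lat_W(t_j)$. Hence Algorithm~\ref{alg} computes $\pi_W$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwData{The profile $f_W$}
\KwResult{The chain distribution $\pi_W$}
$\pi_W\leftarrow\bv0$; $N\leftarrow G$; $\alpha\leftarrow0$\;
\While{$N\ne\{0\}$}{
$t\leftarrow\min_{H<N}\,(f_W(N)-f_W(H))/\log[N:H]$\;
$\pi_W(N)\leftarrow t-\alpha$; $\alpha\leftarrow t$\;
$N\leftarrow$ the smallest subgroup attaining the minimum\;
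}
$\pi_W(\{0\})\leftarrow1-\alpha$\;
\caption{Computing the chain distribution}
\label{alg}
\end{algorithm}

If the profiles of $W$ and $W'$ differ by at most $\eta$, then Lemma~\ref{lem:chain}(c) gives $N_{W'}(t)=N_W(t)$ whenever $\rho(t)>2\eta$. Since $m\le\log|G|$, it follows that
\begin{align}
\|\pi_W-\pi_{W'}\|\le8\log|G|\,\max_H|f_W(H)-f_{W'}(H)| .
\label{eq:lip}
\end{align}

\begin{lemma}
\label{lem:erasure}
Let $V$ be the erasure channel with erased subgroup $S$.
\begin{itemize}
\item[(a)] If $S$ takes values in a chain, then $\pi_V$ is the law of $S$.
\item[(b)] Let $G$ be cyclic. For each prime power $p^a>1$ dividing $q$, put $e_V(p^a)=\Prob\{p^a\text{ divides }|S|\}$. Then $p^a$ divides $|N_V(t)|$ if and only if $t<e_V(p^a)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:erasure}]
In (a), extend the chain to $\{0\}=B_0<\dots<B_b=G$. Then
\[
F_t(H)=\sum_{a=1}^b\big(\Prob\{B_a\le S\}-t\big)\log[H\cap B_a:H\cap B_{a-1}] .
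\]
The $a$th index lies between $1$ and $[B_a:B_{a-1}]$. So for $0<t<1$ the last $B_a$ with $\Prob\{B_a\le S\}>t$ is a maximizer, which proves (a). In (b), $F_t(H)$ is the sum of $(e_V(p^a)-t)\log p$ over the prime powers dividing $|H|$. The claim follows because $e_V(p^a)$ is nonincreasing in $a$.
\end{IEEEproof}

We first ask when $\pi$ is exact for a fixed kernel. The next lemma is used to detect failures.

\begin{lemma}
\label{lem:tools}
Let $K$ be mixing.
\begin{itemize}
\item[(a)] Let $A<B\le G$, where $p=|A|$ and $p'=[B:A]$ are prime. Suppose that the output of $W$ determines $X+B$, and put
\[
\psi(W):=\frac{f_W(A)}{\log p}-\frac{f_W(G)-f_W(A)}{\log p'} .
\]
If $\psi(W)=0$ and $\psi(W^{(i)})>0$ for some $i$, then $\mu_W^K(A)>0=\pi_W(A)$.
\item[(b)] Let $p$ be a prime factor of $q$. Let $i$ be the last row of $K$ with an off-diagonal entry that is nonzero modulo $p$, and let $w\ge2$ be the number of nonzero entries of this row modulo $p$. If $pS=\{0\}$ always, then $S^{(i)}$ is the intersection of $w$ independent copies of $S$.
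\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:tools}]
In (a) we have $f_W(B)=f_W(G)$. So $\psi(W)=0$ makes $F_t(A)$ a convex combination of $F_t(\{0\})$ and $F_t(B)$, and $A$ is never the unique maximizer. On the other hand, \eqref{eq:limit-profile} for $H=B$ and $H=G$ shows that $N_\infty\le B$ almost surely. The same then holds for the process started from $W^{(i)}$. For that process, \eqref{eq:limit-profile} gives
\[
\Prob\{A\le N_\infty\}\log p\ge f_{W^{(i)}}(A),\qquad
\Prob\{N_\infty\not\le A\}\log p'\le f_{W^{(i)}}(G)-f_{W^{(i)}}(A).
\]
Hence $\mu_{W^{(i)}}^K(A)\ge\psi(W^{(i)})>0$, and \eqref{eq:mean} proves (a).

In (b), any $\bv u$ in \eqref{eq:Si} satisfies $p\bv u=\bv0$. Thus $(\bv uK)_j=K_{ij}u_i$ for $j\le i$, and $(\bv uK)_j=u_j$ for $j>i$. The only constraints on $u_i$ are that $u_i\in S_j$ whenever $p\nmid K_{ij}$.
\end{IEEEproof}

Let $p$ be a prime factor of $q$, and let $p^r$ be its largest power dividing $q$. For $E\subset\{1,\dots,\ell\}$, define an ideal of $\Z/p^r\Z$ and a polynomial by
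\begin{align}
J_{p,i}(E)&:=\{u_i\mid\bv u\in(\Z/p^r\Z)^\ell,\ \bv u_{<i}=\bv0,\ (\bv uK)_j=0\text{ for }j\notin E\},\\
\varphi_{p,i}(x)&:=\sum_{E:\,J_{p,i}(E)\ne\{0\}}x^{|E|}(1-x)^{\ell-|E|}.
\end{align}
The ideal grows with $E$, so $\varphi_{p,i}$ is nondecreasing on $[0,1]$.

\begin{theorem}
\label{th:exact}
Let $K$ be a mixing kernel. Then $\mu_V^K=\pi_V$ for every erasure channel $V$ over $G$ if and only if $G$ is cyclic and the following conditions hold:
\begin{itemize}
\item[(i)] every $J_{p,i}(E)$ is either $\{0\}$ or the whole ring;
\item[(ii)] for each $i$, the polynomial $\varphi_{p,i}$ is the same for all prime factors $p$ of $q$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:exact}]
Suppose that $G$ is cyclic and that (i) holds. Work in the $p$-component $G_p=\Z/p^r\Z$, and let $E$ be the set of $j$ such that $p^a$ divides $|S_j|$. If $J_{p,i}(E)\ne\{0\}$, choose $\bv u$ in its definition with $u_i=1$. Then $p^{r-a}\bv u$ is admissible in \eqref{eq:Si}, so $p^a$ divides $|S^{(i)}|$. Conversely, if an admissible $\bv u$ has $u_i$ of order $p^a$, then $p^{a-1}\bv u$ shows that $J_{p,i}(E)\ne\{0\}$. Therefore
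\begin{align}
e_{V^{(i)}}(p^a)=\varphi_{p,i}\big(e_V(p^a)\big).
\label{eq:recursion}
\end{align}
Applying \eqref{eq:sub} with $H=G$ to the channel that erases $G_p$ with probability $x$, and nothing otherwise, gives $\sum_i\varphi_{p,i}(x)=\ell x$. So $e_{V_n}(p^a)$ is a bounded martingale.

Now $e_{V_n}(p^a)\log p$ is the difference of the values of $f_{V_n}$ at the subgroups of orders $p^a$ and $p^{a-1}$. By Lemma~\ref{lem:polar}, the martingale therefore converges to the indicator of the event that $p^a$ divides $|N_\infty|$. This event has probability $e_V(p^a)$. If (ii) holds as well, all these martingales are driven by the same nondecreasing maps, so the events are nested. They then have the same joint law as the events $\{t<e_V(p^a)\}$ for uniform $t$. Lemma~\ref{lem:erasure}(b) gives $\mu_V^K=\pi_V$.

For the converse there are three cases. If $G$ is not cyclic, it contains a subgroup $B\cong(\Z/p\Z)^2$, and $B$ contains three distinct subgroups $A,A',A''$ of order $p$. Let $V$ erase them with probabilities $1/2$, $1/4$, and $1/4$. Then $\psi(V)=0$, while Lemma~\ref{lem:tools}(b) gives an index $i$ with $\psi(V^{(i)})=2^{-w}-2\cdot4^{-w}>0$. So $\mu_V^K\ne\pi_V$ by Lemma~\ref{lem:tools}(a).

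Next let $G$ be cyclic, and suppose that (i) fails for some $p$ and $i$. Let $V$ erase $G_p$ or $\{0\}$ with equal probabilities, so that $\pi_V$ is supported on these two subgroups. Then $e_{V^{(i)}}(p)>e_{V^{(i)}}(p^r)$. Apply \eqref{eq:limit-profile} to $V^{(i)}$, with the subgroups of order $p$ and of index $p$. It shows that $p$ divides $|N_\infty|$ with probability at least $e_{V^{(i)}}(p)$, and that $p^r$ does so with probability at most $e_{V^{(i)}}(p^r)$. Thus $\mu_{V^{(i)}}^K$, and hence $\mu_V^K$, has mass outside the support of $\pi_V$.

Finally, let $G$ be cyclic, and suppose that (i) holds but $\varphi_{p,i}(x)>\varphi_{p',i}(x)$ for some $x\in(0,1)$. Let $A<B$ have orders $p$ and $pp'$, and let $V$ erase $B$ with probability $x$ and nothing otherwise. Then $\psi(V)=0$, and \eqref{eq:recursion} gives $\psi(V^{(i)})>0$. Lemma~\ref{lem:tools}(a) completes the proof.
\end{IEEEproof}

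\begin{example}
Every mixing $2\times2$ kernel satisfies (i) and (ii), with polynomials $2x-x^2$ and $x^2$. So the distribution found in \cite{sif1} is obtained by sorting the numbers $e_V(p^a)$. In \cite[Example~1]{sif1}, where $q=4500$, the values of $150\,e_V$ at $5^3,3^2,2^2,5^2,3,2,5$ are $29,39,50,77,99,100,114$. The successive gaps in $[0,1]$ are $(29,10,11,27,22,1,14,36)/150$, in agreement with the masses computed there.
\end{example}

\begin{corollary}
\label{cor:nofixed}
If $|G|$ is composite, then for every mixing kernel $K$ there is a DMC $W$ with $\mu_W^K\ne\pi_W$.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:nofixed}]
By Theorem~\ref{th:exact} we may assume that $G$ is cyclic and that (i) and (ii) hold. Choose $A<B$ as in Lemma~\ref{lem:tools}(a), and $i,w$ as in Lemma~\ref{lem:tools}(b) for $p=|A|$. By \eqref{eq:recursion}, the common polynomial of index $i$ is $x^w$.

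Fix coset representatives for $A$, and let $a(x)\in A$ be $x$ minus the representative of $x+A$. Let the noise $\zeta$ be uniform on $A$ with probability $\eta$ and zero otherwise, and put $\beta=\Ent(\zeta)/\log p$. The channel $W$ outputs $a(X)+\zeta$. Independently of the noise, it also outputs $X+B$ with probability $\beta$, and $X+A$ otherwise. Since $a(X)$ is independent of $X+A$, we have $\psi(W)=0$.

Discarding the first output and using \eqref{eq:recursion}, we get $f_{W^{(i)}}(G)-f_{W^{(i)}}(A)\le\beta^w\log p'$. This is $\mathrm o(\eta^{w-1})$ as $\eta\to0$. To bound $f_{W^{(i)}}(A)$ from below, reveal $\bv U_{>i}$ as well. What remains is to estimate a uniform element of $A$ from $w$ independent noisy observations. Consider an outcome in which one observation points to one value and the other $w-1$ point to a second value. For small $\eta$, it has probability at least $c\,\eta^{w-1}$ under both values, where $c=c(p,w)>0$. So the least error probability, and hence the conditional entropy, is at least $c\,\eta^{w-1}/p$. Thus $\psi(W^{(i)})>0$ for small $\eta$, and Lemma~\ref{lem:tools}(a) applies.
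\end{IEEEproof}

To treat all DMCs, we therefore let the kernel grow. A \emph{type class} $T$ is an orbit of the coordinate permutations on $G^\ell$. Write $\langle\bv c\rangle$ for the subgroup generated by the entries of $\bv c\in G^\ell$, and $\langle T\rangle$ for its common value on $T$. Put
\[
C_k:=\{\bv uK\mid\bv u\in G^\ell,\ \bv u_{\le k}=\bv0\},\qquad\Lambda:=(\ell+1)^{|G|+2}.
\]

\begin{definition}
A kernel is \emph{typical} if it is mixing and
\begin{align}
|C_k\cap T|\le\Lambda\,|T|\,|\langle T\rangle|^{-k}
\label{eq:typical}
\end{align}
for every $0\le k<\ell$ and every type class $T$.
\end{definition}

This condition does not involve a channel.

\begin{lemma}
\label{lem:typical}
A uniformly random kernel of size $\ell$ is typical with probability $1-\OO(\ell^{-2})$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:typical}]
Condition \eqref{eq:typical} is trivial for $k=0$. For $k>0$, \eqref{eq:syndrome} shows that $\bv c\in C_k$ if and only if $\bv c_{\le k}=\bv c_{>k}A_k$. The matrix $A_k$ is uniform, so $\bv c_{>k}A_k$ is uniform on $\langle\bv c_{>k}\rangle^k$. Hence $\Prob\{\bv c\in C_k\}$ is either $0$ or $|\langle\bv c\rangle|^{-k}$. By Markov's inequality, each of the at most $(\ell+1)^{|G|}$ conditions \eqref{eq:typical} fails with probability at most $1/\Lambda$. The kernel fails to be mixing with probability $\OO(2^{-\ell(\ell-1)/2})$.
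\end{IEEEproof}

We now introduce the erasure channels that approximate the synthetic channels of $W$. Define the information densities
\begin{align}
\iota_H(x,y):=\log\frac{P(x+H\mid y)}{P(x\mid y)},\qquad H\in\Sub .
\end{align}
Evaluated at $(X,Y)$, they satisfy
\begin{align}
0\le\iota_H\le\iota_G,\qquad\E\,\iota_H=f_W(H),\qquad\E\,2^{\iota_H}\le|H| .
\label{eq:moments}
\end{align}

\begin{definition}
\label{def:Vk}
Let $(X_j,Y_j)$, $1\le j\le\ell$, be independent copies of $(X,Y)$. For an integer $k$, put
\begin{align}
\Gamma_k(H):=\sum_{j=1}^\ell\iota_H(X_j,Y_j)-k\log|H| .
\end{align}
Let $M_k$ be the subgroup that maximizes $\Gamma_k$, with ties broken by a fixed ordering of $\Sub$. Let $V_k$ be the erasure channel whose erased subgroup has the law of $M_k$.
\end{definition}

Put $\lambda:=2\log(\Lambda\ell^2)=\OO(\log\ell)$. We say that $N$ \emph{wins at} $k$ if $\Gamma_k(N)\ge\Gamma_k(H)+\lambda$ for all $H\ne N$. The next lemma shows that a winner describes the remaining uncertainty about $\bv X$.

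\begin{lemma}
\label{lem:sample}
Let $K$ be typical, and let $0\le k<\ell$. Let $\bv X'$ be a conditionally independent copy of $\bv X$ given $(\bv Y,\bv U_{\le k})$. For every DMC $W$ and every $N\in\Sub$,
\begin{align}
\Prob\{N\text{ wins at }k\text{ and }\langle\bv X'-\bv X\rangle\ne N\}=\OO(\ell^{-2}).
\label{eq:sample}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sample}]
Write $P(\cdot\mid\bv Y)$ for the product posterior on $G^\ell$. Given $(\bv X,\bv Y)$, the difference $\bv X'-\bv X$ equals $\bv c\in C_k$ with probability $P(\bv X+\bv c\mid\bv Y)/P(\bv X+C_k\mid\bv Y)$.

Each coset of $N^\ell$ splits into $|N|^k$ cosets of $C_k\cap N^\ell$. Those of relative posterior mass below $2^{-\lambda/2}|N|^{-k}$ have total relative mass at most $2^{-\lambda/2}$. So, with probability at least $1-2^{-\lambda/2}$,
\[
P(\bv X+C_k\mid\bv Y)\ge2^{-\lambda/2}|N|^{-k}P(\bv X+N^\ell\mid\bv Y).
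\]
Let $\chi$ be the indicator that $N$ wins at $k$. The probability in \eqref{eq:sample} is then at most
\begin{align}
2^{-\lambda/2}+2^{\lambda/2}\sum_{H\ne N}|N|^k\sum_{\bv c\in C_k:\,\langle\bv c\rangle=H}g(\bv c),
\qquad g(\bv c):=\E\left[\chi\,\frac{P(\bv X+\bv c\mid\bv Y)}{P(\bv X+N^\ell\mid\bv Y)}\right].
\label{eq:union}
\end{align}
The pairs $(X_j,Y_j)$ are i.i.d., and $\chi$ is symmetric in them. Hence $g$ is constant on type classes, and \eqref{eq:typical} gives
\[
|N|^k\sum_{\bv c\in C_k:\,\langle\bv c\rangle=H}g(\bv c)
\le\Lambda\frac{|N|^k}{|H|^k}\sum_{\bv c\in H^\ell}g(\bv c)
=\Lambda\,\E\big[\chi\,2^{\Gamma_k(H)-\Gamma_k(N)}\big]\le\Lambda2^{-\lambda}.
\]
Thus \eqref{eq:union} is at most $(1+|\Sub|\Lambda)2^{-\lambda/2}=\OO(\ell^{-2})$.
\end{IEEEproof}

\begin{lemma}
\label{lem:profile}
For every typical kernel and every DMC $W$, the numbers $d_k:=\max_H|f_{W^{(k+1)}}(H)-f_{V_k}(H)|$ satisfy
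\begin{align}
\sum_{k=0}^{\ell-1}d_k=\OO(\log\ell).
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:profile}]
First, we show that there is usually a winner. Let $\theta_k$ be the probability that no subgroup wins at $k$. A coset $D$ of $H\cap H'$ is determined by the pair $(D+H,D+H')$. Summing over the cosets $D$ of positive posterior mass, we get
\[
\E\,2^{\iota_H+\iota_{H'}-\iota_{H+H'}-\iota_{H\cap H'}}
=\E\sum_D\frac{P(D+H\mid Y)\,P(D+H'\mid Y)}{P(D+H+H'\mid Y)}\le1 .
\]
By independence and Markov's inequality, with probability at least $1-|\Sub|^22^{-\lambda}$,
\begin{align}
\Gamma_k(H+H')+\Gamma_k(H\cap H')\ge\Gamma_k(H)+\Gamma_k(H')-\lambda\quad\text{for all }H,H',k .
\label{eq:approx-super}
\end{align}
No union bound over $k$ is needed, since the terms involving $k$ cancel.

Suppose that \eqref{eq:approx-super} holds and that nothing wins at $k$. Take $H=M_k$ and $H'\ne H$ with $\Gamma_k(H')>\Gamma_k(H)-\lambda$. Both terms on the left of \eqref{eq:approx-super} are then within $2\lambda$ of the maximum, so $|\Gamma_k(H+H')-\Gamma_k(H\cap H')|\le2\lambda$. This difference is affine in $k$ with slope at most $-1$. Each pair $(H,H')$ thus accounts for at most $4\lambda+1$ values of $k$, and
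\begin{align}
\sum_{k=0}^{\ell-1}\theta_k\le|\Sub|^2(4\lambda+1+\ell2^{-\lambda})=\OO(\log\ell).
\label{eq:theta}
\end{align}

Second, we bound two entropies from above. Let $R(\bv X,\bv Y)$ be the winner at $k$ if there is one, and $G$ otherwise. By Lemma~\ref{lem:sample}, $\bv X'-\bv X\in R(\bv X,\bv Y)^\ell$ except with probability $\OO(\ell^{-2})$. The triples $(\bv X,\bv X',\bv Y)$ and $(\bv X',\bv X,\bv Y)$ have the same law. Hence, with $R'=R(\bv X',\bv Y)$ and $\bv U'=\bv X'K^{-1}$,
\[
\Prob\{U_{k+1}\notin U'_{k+1}+R'\}=\OO(\ell^{-2}).
\]
The coset $U'_{k+1}+R'$ is a function of $(\bv X',\bv Y)$. It meets $[R':R'\cap H]$ cosets of $H$, each in $|R'\cap H|$ points. Once $(\bv Y,\bv U_{\le k})$ is given, further conditioning on $\bv X'$ does not change the law of $U_{k+1}$. Also, the law of $R'$ is within $\theta_k$ of that of $M_k$ in total variation. Fano's inequality for lists now yields, for all $H$,
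\begin{align}
f_{W^{(k+1)}}(H)&\le f_{V_k}(H)+\epsilon_k,\label{eq:fano1}\\
f_{W^{(k+1)}}(G)-f_{W^{(k+1)}}(H)&\le f_{V_k}(G)-f_{V_k}(H)+\epsilon_k,\label{eq:fano2}
\end{align}
where $0\le\epsilon_k=\OO(\theta_k+1/\ell)$. Put $a_k=f_{V_k}(G)-f_{W^{(k+1)}}(G)$. Then $a_k\ge-\epsilon_k$ by \eqref{eq:fano1}, and the two inequalities give
\begin{align}
d_k\le a_k+2\epsilon_k .
\label{eq:dk}
\end{align}

Finally, conservation of entropy shows that these bounds are nearly tight. Let $\Phi_k=\max_H\Gamma_k(H)$. Then $\Phi_k\ge\Gamma_k(\{0\})=0$, and $\Phi_{k-1}\ge\Gamma_{k-1}(M_k)=\Phi_k+\log|M_k|$. Telescoping gives
\[
\sum_{k=0}^{\ell-1}\log|M_k|\le\Phi_{-1}=\sum_{j=1}^\ell\iota_G(X_j,Y_j)+\log|G| .
\]
Taking expectations and using the equality in \eqref{eq:sub}, we obtain $\sum_ka_k\le\log|G|$. Together with \eqref{eq:theta} and \eqref{eq:dk}, this proves the lemma.
\end{IEEEproof}

We can now describe the asymptotic distribution of an arbitrary DMC.

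\begin{theorem}
\label{th:main}
For each finite abelian group $G\ne\{0\}$ there is a constant $C$ with the following property. For every typical kernel $K$ of size $\ell$ and every DMC $W$ with input alphabet $G$,
\begin{align}
\big\|\mu_W^K-\pi_W\big\|&\le\frac C{\sqrt\ell},\label{eq:first}\\
\Big\|\mu_W^K-\frac1\ell\sum_{k=0}^{\ell-1}\pi_{V_k}\Big\|&\le\frac{C\log\ell}\ell,\label{eq:fine}
\end{align}
where $V_k$ is the erasure channel of Definition~\ref{def:Vk}.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Write $Q_k=N_W(k/\ell)$ and $b_k=\Prob\{M_k\ne Q_k\}$. We have $\E\,\Gamma_k(H)=\ell F_{k/\ell}(H)$. By Lemma~\ref{lem:chain}(c), the event $M_k\ne Q_k$ forces one of the sums $\sum_j\iota_H(X_j,Y_j)$ to deviate from its mean by at least $\ell\rho(k/\ell)/2$.

Since $1/2<\ln2$, Taylor's formula and \eqref{eq:moments} give $\E\exp(s(\iota_H-f_W(H)))\le1+\OO(s^2)$ for $|s|\le1/2$, uniformly in $W$. Chernoff's bound with $s=\pm1/(2\sqrt\ell)$ yields
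\begin{align}
b_k=\OO\Big(\exp\big(-\sqrt\ell\,\rho(k/\ell)/4\big)\Big).
\label{eq:tail}
\end{align}
There are at most $\log|G|$ breakpoints, so
\begin{align}
\sum_{k=0}^{\ell-1}b_k=\OO(\sqrt\ell),\qquad\sum_{k=0}^{\ell-1}\min\{b_k,\ell^{-1/2}\}=\OO(\log\ell).
\label{eq:sums}
\end{align}
For the second sum, note that $b_k=\OO(1/\ell)$ for all but $\OO(\sqrt\ell\log\ell)$ indices.

We have $\Delta_{V_k}(Q_k)=\E\log[M_k+Q_k:M_k\cap Q_k]\le b_k\log|G|$, and therefore
\begin{align}
\Delta_{W^{(k+1)}}(Q_k)\le b_k\log|G|+3d_k .
\label{eq:Delta}
\end{align}
It follows from \eqref{eq:stable} that
\begin{align}
\|\mu_{W^{(k+1)}}^K-\one_{Q_k}\|=\OO(b_k+d_k).
\label{eq:local}
\end{align}
Moreover, the definition of $\pi_W$ gives
\begin{align}
\frac1\ell\sum_{k=0}^{\ell-1}\one_{Q_k}=\pi_W+\OO(1/\ell).
\label{eq:riemann}
\end{align}
Averaging \eqref{eq:local} and using \eqref{eq:mean}, \eqref{eq:sums}, and Lemma~\ref{lem:profile}, we obtain \eqref{eq:first}.

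For \eqref{eq:fine}, compare $V_k$ with the channel that always erases $Q_k$. By \eqref{eq:lip} and Lemma~\ref{lem:erasure}(a),
\begin{align}
\|\pi_{V_k}-\one_{Q_k}\|=\OO(b_k).
\label{eq:piVk}
\end{align}
So \eqref{eq:local} bounds $\|\mu_{W^{(k+1)}}^K-\pi_{V_k}\|$ by $\OO(b_k+d_k)$. But \eqref{eq:first} also applies to the DMC $W^{(k+1)}$, and with \eqref{eq:lip} it bounds the same distance by $\OO(\ell^{-1/2}+d_k)$. We take the smaller bound for each $k$ and average. By \eqref{eq:sums} and Lemma~\ref{lem:profile}, this proves \eqref{eq:fine}.
\end{IEEEproof}

The estimate \eqref{eq:Delta} concerns only the first step, so the later steps may use the $2\times2$ kernel.

\begin{corollary}
\label{cor:limit}
Let $K_n$ be typical kernels of sizes $\ell_n\to\infty$. Apply $K_n$ once to a DMC $W$, and then apply $n$ steps of a mixing $2\times2$ kernel. For every $N\in\Sub$ and $0<\delta<1/3$, the proportion of the $\ell_n2^n$ synthetic channels that are $\delta$-determined by $N$ tends to $\pi_W(N)$.
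\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:limit}]
By \eqref{eq:sub}, further steps do not increase the average of $\Delta(Q_k)$ over the descendants of $W^{(k+1)}$. By \eqref{eq:Delta}, the average over all $k$ and all descendants is $\OO(\ell_n^{-1/2})$. Hence $\Delta(Q_k)<\min\{\delta,1-3\delta\}$ for all but a vanishing proportion of the channels. For any channel and any $N\ne N'$, \eqref{eq:super} and \eqref{eq:slope} give $\Delta(N)+\Delta(N')\ge\log[N+N':N\cap N']\ge1$. By \eqref{eq:determined}, the channels just described are $\delta$-determined by $Q_k$ and by no other subgroup. Now apply \eqref{eq:riemann}.
\end{IEEEproof}

The chain distribution is also extremal among all mixing kernels, typical or not.

\begin{corollary}
\label{cor:sup}
For every DMC $W$, with suprema over the mixing kernels of all sizes,
\begin{align*}
\sup_K\mu_W^K(\{0\})&=\pi_W(\{0\})=\min_{H\ne\{0\}}\frac{I(W)-I(W[H])}{\log|H|},\\
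\sup_K\mu_W^K(G)&=\pi_W(G)=1-\max_{H\ne G}\frac{I(W[H])}{\log[G:H]} .
\end{align*}
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:sup}]
By Lemma~\ref{lem:chain}(b), $t_m$ is the maximum of $f_W(H)/\log|H|$, and $t_1$ is the minimum of $(f_W(G)-f_W(H))/\log[G:H]$. This gives the formulas for $\pi_W$. From \eqref{eq:limit-profile} we get
\[
f_W(H)\le\big(1-\mu_W^K(\{0\})\big)\log|H|,\qquad f_W(G)-f_W(H)\ge\mu_W^K(G)\log[G:H],
\]
which are the upper bounds. Lemma~\ref{lem:typical} and \eqref{eq:first} show that they are approached as $\ell\to\infty$.
\end{IEEEproof}

For $G=\Z/p^r\Z$, the first minimum is the normalized rate known from the theory of group codes \cite{como,sahebi-group}.

It remains to find the term of order $\ell^{-1/2}$. Let $(Z_H)_{H\in\Sub}$ be a centered Gaussian vector with the covariance matrix of $(\iota_H(X,Y))_{H\in\Sub}$. For a breakpoint $t_j$ and a real $z\ne0$, put
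\begin{align}
M_{j,z}:=\operatorname*{arg\,max}_{H\in\Lat_W(t_j)}\big(Z_H-z\log|H|\big).
\label{eq:gauss}
\end{align}
The proof below shows that this maximizer is almost surely unique. Let $V_{j,z}$ be the erasure channel with erased subgroup $M_{j,z}$.

\begin{theorem}
\label{th:second}
Fix a DMC $W$ over $G$. As $\ell\to\infty$, uniformly over the typical kernels $K$ of size $\ell$,
\begin{align}
\mu_W^K=\pi_W+\frac{\kappa_W}{\sqrt\ell}+\mathrm o\Big(\frac1{\sqrt\ell}\Big),
\end{align}
where
\begin{align}
\kappa_W:=\sum_{j=1}^m\left(\int_{-\infty}^0\big(\pi_{V_{j,z}}-\one_{N_{j-1}}\big)\,dz+\int_0^\infty\big(\pi_{V_{j,z}}-\one_{N_j}\big)\,dz\right).
\label{eq:kappa}
\end{align}
The $j$th summand vanishes if $t_j\in\{0,1\}$ or if $\Lat_W(t_j)$ has only two members.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:second}]
Let $H,H'\in\Lat_W(t_j)$. By Lemma~\ref{lem:chain}(a), the cosets $X+H$ and $X+H'$ are conditionally independent given $(X+H+H',Y)$. This means that $\iota_H+\iota_{H'}=\iota_{H+H'}+\iota_{H\cap H'}$ almost surely, so the Gaussian vector obeys the same relation. If $H\ne H'$ both attain the maximum in \eqref{eq:gauss}, then so do $H+H'$ and $H\cap H'$. In that case
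\[
Z_{H+H'}-Z_{H\cap H'}=z\log[H+H':H\cap H']\ne0 .
\]
A centered Gaussian variable has no atom away from zero, so the maximizer is almost surely unique.

If $t_j=0$, then $f_W(H)=f_W(G)$, and hence $\iota_H=\iota_G$ almost surely, for all $H\in\Lat_W(t_j)$. If $t_j=1$, then $f_W(H)=\log|H|$, and hence $\iota_H=\log|H|$ almost surely, for all such $H$. In both cases the variables $Z_H$ in \eqref{eq:gauss} coincide. So $M_{j,z}$ is $N_{j-1}$ for $z<0$ and $N_j$ for $z>0$, and the $j$th integrands vanish.

By \eqref{eq:fine} and \eqref{eq:riemann},
\begin{align}
\sqrt\ell\,(\mu_W^K-\pi_W)=\frac1{\sqrt\ell}\sum_{k=0}^{\ell-1}\big(\pi_{V_k}-\one_{Q_k}\big)+\OO\Big(\frac{\log\ell}{\sqrt\ell}\Big).
\label{eq:scaled}
\end{align}
The sum does not depend on $K$. Assign each $k$ to a breakpoint nearest to $k/\ell$. Substituting $k=\lfloor\ell t_j+z\sqrt\ell\rfloor$ writes the part assigned to $t_j$ as an integral over $z$. Its integrand is $\OO(\exp(-|z|/4))$ by \eqref{eq:tail} and \eqref{eq:piVk}.

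Fix $z\ne0$, and consider the variables $(\Gamma_k(H)-\ell F_{t_j}(N_j))/\sqrt\ell$. For $H\in\Lat_W(t_j)$ they converge jointly in law to $Z_H-z\log|H|$, by the central limit theorem. For all other $H$ they tend to $-\infty$ in probability. Since the limiting maximizer is unique, $M_k$ converges in law to $M_{j,z}$. Thus $\pi_{V_k}\to\pi_{V_{j,z}}$ by \eqref{eq:lip}. Also, $Q_k$ is eventually $N_{j-1}$ if $z<0$, and $N_j$ if $z>0$.

For $0<t_j<1$ the range of integration exhausts the real line, and for $t_j\in\{0,1\}$ the limiting integrand is zero. Dominated convergence in \eqref{eq:scaled} now gives \eqref{eq:kappa}.

Finally, suppose that $\Lat_W(t_j)=\{N_{j-1},N_j\}$, and put $Z=(Z_{N_{j-1}}-Z_{N_j})/\log[N_{j-1}:N_j]$. By Lemma~\ref{lem:erasure}(a), $\pi_{V_{j,z}}$ gives mass $\Prob\{Z>z\}$ to $N_{j-1}$ and the rest to $N_j$. The $j$th summand is therefore $(\one_{N_{j-1}}-\one_{N_j})\,\E Z=\bv0$.
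\end{IEEEproof}

The first example below shows that the order in \eqref{eq:first} cannot be improved for any group of composite order. The second shows that the asymptotic distribution need not be supported on a chain. In both, $\xi$ is a standard Gaussian variable.

\begin{example}
Choose $A<B\le G$ such that $p=|A|$ and $p'=[B:A]$ are prime. With probability $1/2$, let $W$ output the set $X+A$. Otherwise, let it output a subset of $X+B$, chosen uniformly among those that contain $X$ and meet each coset of $A$ in $X+B$ exactly once.

The posterior is uniform on the output set $Y$, so $\iota_H=\log|Y\cap(X+H)|$. Hence $f_W(H)=f_W(H\cap B)$, and $f_W(H)=\frac12\log|H|$ for $H=\{0\},A,B$. Any other subgroup of $B$ has order $p'$, meets $A$ trivially, and has profile value below $\frac12\log p'$. So $1/2$ is the only breakpoint in $(0,1)$, with $\Lat_W(1/2)=\{\{0\},A,B\}$, and $\pi_W(A)=0$.

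Here $Z_A=\frac12\xi\log p$ and $Z_B-Z_A=-\frac12\xi\log p'$. The maximizer in \eqref{eq:gauss} is $A$ exactly when $|z|<\xi/2$. By Lemma~\ref{lem:erasure}(a), $\kappa_W(A)=\E\max\{\xi,0\}$. Thus typical kernels satisfy
\[
\mu_W^K(A)=\frac{1+\mathrm o(1)}{\sqrt{2\pi\ell}} .
\]
\end{example}

\begin{example}
Let $G=\Z/6\Z$, and let $A_p$ be its subgroup of order $p=2,3$. Let $W$ be the product of a channel on $A_2$ and a channel on $A_3$. Suppose that $\iota_{A_p}/\log p$ has the same mean $t\in(0,1)$ for both $p$, and has standard deviation $\sigma_p$. Then $\Lat_W(t)=\Sub$, and the maximizer in \eqref{eq:gauss} contains $A_p$ with probability $\Prob\{\sigma_p\xi>z\}$. By Lemma~\ref{lem:erasure}(b),
\[
\kappa_W(A_2)=\int_{-\infty}^\infty\max\big\{0,\Prob\{\sigma_2\xi>z\}-\Prob\{\sigma_3\xi>z\}\big\}\,dz=\frac{|\sigma_2-\sigma_3|}{\sqrt{2\pi}},
\]
and $\kappa_W(A_3)$ has the same value. If $\sigma_2\ne\sigma_3$, both $A_2$ and $A_3$ have positive mass under every sufficiently large typical kernel.
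\end{example}

\section{Conclusion}

The distribution that Sakai, Iwata, and Fujisaki found for erasure channels over $\Z/q\Z$ is a special case of the chain distribution $\pi_W$, which Algorithm~\ref{alg} computes for any DMC over a finite abelian group. Theorem~\ref{th:exact} determined the groups and mixing kernels for which it is exact on all erasure channels. Theorems~\ref{th:main} and~\ref{th:second} showed that it is the leading term for every DMC under typical large kernels, and they gave the next term. We leave open the distribution of a general DMC under a fixed small kernel. We also do not know whether specially designed kernels can improve the order $\ell^{-1/2}$ for all channels at once.

\appendix[Proof of Lemma~\ref{lem:polar}]

We use compactness in the space of posterior laws, an approach taken for the $2\times2$ kernel in \cite{nasser-conv}. Let $\nu$ be any Borel probability measure on the simplex of distributions on $G$. Draw $P_1,\dots,P_\ell$ independently from $\nu$, and then draw each $X_j$ independently from $P_j$. Put $Y_j=P_j$ and $\bv U=\bv XK^{-1}$. Define
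\[
f_\nu(H)=\Ent(X_1\mid X_1+H,Y_1),\qquad
v(\nu)=\frac1\ell\sum_{i=1}^\ell\big(\Ent(U_i\mid\bv U_{<i},\bv Y)-f_\nu(G)\big)^2 .
\]
Each entropy here is the integral of a continuous function against a power of $\nu$. So $f_\nu(H)$ and $v(\nu)$ are weakly continuous in $\nu$.

Suppose that $v(\nu)=0$. By the chain rule and \eqref{eq:syndrome},
\[
\Ent(\bv X_{\le k}-\bv X_{>k}A_k\mid\bv Y)=kf_\nu(G)=\Ent(\bv X_{\le k}\mid\bv Y),\qquad0<k<\ell .
\]
Given $\bv Y$, the law on the left is a mixture of translates of $P_1\otimes\dots\otimes P_k$. By strict concavity of entropy, these translates coincide almost surely. Compare two values of $\bv X_{>k}$ that differ only in coordinate $j$, and take the $i$th marginal. This shows that $P_i$ is almost surely invariant under translation by $a(x-x')$ for all $x,x'$ in the support of $P_j$, where $a$ is the corresponding entry of $A_k$.

Let $D$ be the set of differences $x-x'$ within those supports that have positive $\nu$-probability. Since $P_i$ and $P_j$ are independent, $\nu$-almost every $P$ is invariant under $aD$ for every entry $a$ of every $A_k$. As $K$ is mixing, no prime factor of $q$ divides all these entries, so they generate the unit ideal of $\Z/q\Z$. Hence almost every $P$ is invariant under the subgroup $N$ generated by $D$. Its support also lies in one coset of $N$, so it is uniform on that coset. Therefore $f_\nu(H)=\log|H\cap N|$ for all $H$.

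Now let $\nu_n$ be the law of the posterior of $W_n$. By \eqref{eq:sub}, each $f_{W_n}(H)$ is a bounded submartingale, so it converges almost surely. The process $f_{W_n}(G)$ is a bounded martingale whose increments have conditional variance $v(\nu_n)$. Thus $\sum_n\E\,v(\nu_n)<\infty$, and $v(\nu_n)\to0$ almost surely. On a sample path with these properties, choose a weak limit point $\nu$ of $(\nu_n)$. Then $v(\nu)=0$, so the profiles converge to $H\mapsto\log|H\cap N|$ for some subgroup $N$. This function determines $N$, and we set $N_\infty=N$. \hfill\IEEEQED

\end{document}
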